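# Short Proofs of Convergence Rates in the Source Coding Theorem, with Applications to Empirical and Universal Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Short proofs are given of the convergence rates found by Linder, Lugosi, and Zeger for bounded memoryless sources. The central result is that the best $k$-dimensional quantizer of rate $R$ comes within $O(\sqrt{\log k/k})$ of the distortion-rate function $D(R)$. We deduce it from a symmetry observation, Fano's inequality, and the bounded differences inequality. The proof needs no optimal test channel, no tail estimate for the information density, and no smoothness of $D(R)$. It covers every bounded distortion measure, does not assume $D(R)>0$, and gives an explicit constant that is independent of the source distribution. We also prove their other three results in full: (1) the exponential inequality and the $O(\sqrt{\log m/m})$ rate for quantizers trained on $m$ vectors; (2) the $O(\sqrt{\log\log n/\log n})$ rate for universal coding of $n$ samples; (3) the same rate for quantizers of growing dimension trained on $n$ samples.

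**Index Terms**—Source coding theorem, convergence rates, empirical vector quantizer design, universal lossy source coding, Fano's inequality, concentration of measure.

## I. INTRODUCTION

Suppose that bounded, independent and identically distributed (i.i.d.) real random variables $X_1,X_2,\ldots$ are to be described with $R$ bits per sample. A quantizer can miss the distortion-rate function $D(R)$ for two reasons: its dimension is finite, and it may have been designed from finitely many observations. Linder, Lugosi, and Zeger [1] bounded both losses and applied the bounds to universal coding and to the choice of quantizer dimension. We reprove their four theorems and their corollary, keeping their numbering.

The loss due to finite dimension is the subject of Theorem 2. This loss also determines the rates in Theorems 3 and 4, and its analysis is our main contribution. The proof in [1] follows Gallager's random coding argument [2], which requires a sum of information densities to stay below the logarithm of the codebook size with high probability. The constraint $I(X;Y)\le R$ bounds only the mean of that sum. To control its tail, [1] invokes Csiszár's theorem [3] on the existence and form of an optimal test channel. The resulting code has rate above $R$, and the excess is removed by differentiating $D(R)$.

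Here the mean suffices. By symmetry, a new random word rarely fits the source block better than all $N$ words of a random codebook. Fano's inequality then shows that the codebook does at least as well as the test channel with probability of order at least $1/k$. The difference between these two distortions is concentrated, so even this small probability forces its mean to be at most of order $\sqrt{k\log k}$.

The closest earlier argument we know is that of Martinian and Wainwright [4], [5]. For sparse graph codes and the binary symmetric source, they obtain a small probability of success by the second moment method and then apply martingale concentration. Frieze [6] had used this device for random graphs. Fano's inequality is combined with concentration in converse proofs based on the blowing-up lemma [7], and the idea of deriving a direct source coding theorem from a channel coding converse is classical [8]. Our symmetry step is a finite form of the uniformity of a random codeword's rank, on which Elkayam and Feder [9] base their analysis. What we believe to be new is the combination of these steps into a direct comparison of a codebook with an arbitrary test channel.

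Section II treats quantizers designed from training data (Theorem 1 and Corollary 1), with a comparison of volumes in place of Vapnik–Chervonenkis theory. Section III proves Theorem 2. Section IV applies it to universal coding (Theorem 3), and Section V combines it with Corollary 1 (Theorem 4). The two general inequalities that we use are proved in the Appendix. No result of [1] is assumed.

## II. QUANTIZERS DESIGNED FROM TRAINING VECTORS

We write $\log$ for the base 2 logarithm and $\ln$ for the natural one. For random variables $V_n$, the statement $V_n=O(a_n)$ a.s. means that there is a deterministic $c$ such that, with probability one, $V_n\le ca_n$ for all large $n$.

An $N$-level nearest-neighbor quantizer on $\mathbb R^k$ is identified with its codebook $C=(y_1,\ldots,y_N)$, in which repetitions are allowed. Its squared error at $z$ is $d_C(z)=\min_j\|z-y_j\|^2$. Let $Z,Z_1,Z_2,\ldots$ be i.i.d. with values in the ball $K=\{z:\|z\|^2\le B\}$, where $B>0$. The *average* and *empirical* distortions of $C$ are

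$$\Delta(C)=E\,d_C(Z),\qquad \Delta_m(C)=\frac1m\sum_{i=1}^m d_C(Z_i).$$

Let $C^*$ minimize $\Delta$, and let $C_m^*$ be any measurable choice of a minimizer of $\Delta_m$.

We may take both codebooks in $K^N$, because projecting an outside point onto $K$ brings it strictly closer to every point of $K$. Together with compactness, this gives a minimizer $C^*\in K^N$. It also shows that a vector of $C_m^*$ outside $K$ is nearest to no training vector. Replacing it by a copy of a code vector inside $K$ preserves $\Delta_m$ and cannot decrease $\Delta$.

For $z,y,y'\in K$ we have $\|z-y\|^2\le4B$ and

$$\bigl|\,\|z-y\|^2-\|z-y'\|^2\bigr|=|\langle y'-y,\,2z-y-y'\rangle|\le4\sqrt B\,\|y-y'\|.\tag{1}$$

The following is the only concentration inequality used in the paper.

**Lemma 1 (Bounded differences [10], [11]):** Let $W_1,\ldots,W_n$ be independent. Let $g=g(W_1,\ldots,W_n)$ be a measurable function that changes by at most $b$ when any one argument is changed. Then for $s>0$,

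$$\Pr\{g-Eg\ge s\}\le e^{-2s^2/(nb^2)}.$$

Lemma 1 cannot be applied to $C_m^*$ as if it were a fixed codebook. However, if the training data make one codebook look much better than it is, they do the same for all nearby codebooks. A codebook chosen at random therefore has a definite chance of revealing the discrepancy.

**Theorem 1:** For every $t>0$,

$$\Pr\{\Delta(C_m^*)-\Delta(C^*)>t\}\le\left(\frac{32B}{t}\right)^{Nk}e^{-mt^2/(128B^2)}.\tag{2}$$

If $m(t/(8B))^2\ge2$, then also

$$\Pr\{\Delta(C_m^*)-\Delta(C^*)>t\}\le m^{Nk}e^{-mt^2/(128B^2)}.\tag{3}$$

The right side of (3) is smaller than the bound $4(2m)^{N(k+1)}e^{-mt^2/(512B^2)}$ obtained in [1] under the same condition.

*Proof:* Call the event $F$. We may assume $t\le4B$, since otherwise $F$ is empty. For $C\in K^N$ put

$$G(C)=[\Delta(C)-\Delta(C^*)]-[\Delta_m(C)-\Delta_m(C^*)].$$

For fixed $C$, this has mean zero and changes by at most $8B/m$ when one training vector is changed. Let $U$ be uniform on $K^N$ and independent of the training vectors. Conditioning on $U$ and using Lemma 1 gives

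$$\Pr\{G(U)>t/2\}\le e^{-mt^2/(128B^2)}.\tag{4}$$

Set $\theta=t/(32B)$. By convexity, the set $H=(1-\theta)C_m^*+\theta K^N$ lies in $K^N$, and it occupies the fraction $\theta^{Nk}$ of its volume. Passing from $C_m^*$ to a codebook in $H$ moves each code vector by at most $2\theta\sqrt B$. By (1), this changes each of $\Delta$ and $\Delta_m$ by at most $8B\theta=t/4$. On $F$ we have $G(C_m^*)>t$, and hence $G>t/2$ throughout $H$. Conditioning on the training vectors now gives

$$\Pr\{G(U)>t/2\}\ge\theta^{Nk}\Pr(F).$$

Together with (4), this proves (2). The extra condition says that $\theta^{-2}\le8m$. Since $\theta^{-1}\ge8$, it implies $\theta^{-1}\le m$, which proves (3). □

**Corollary 1:** For $m\ge2$, let $t_m=B\sqrt{128(Nk+2)(\ln m)/m}$. Then

$$\Pr\{\Delta(C_m^*)-\Delta(C^*)>t_m\}\le m^{-2},\qquad E\Delta(C_m^*)-\Delta(C^*)\le t_m+4Bm^{-2}.\tag{5}$$

In particular, for fixed $N$ and $k$, the excess distortion is $O(\sqrt{\log m/m})$ in expectation and almost surely.

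*Proof:* Take $t=t_m$ in (3). The bound on the mean follows because the excess distortion is at most $4B$. The almost sure statement follows from the Borel–Cantelli lemma. □

*Remarks:* (a) The use of a shrunken copy of the parameter set is borrowed from Blum and Kalai's analysis of universal portfolios [12].

(b) Later treatments of this problem use finite nets of codebooks [13] or Rademacher averages [14], [15]. The latter give bounds that are free of both the dimension and the factor $\log m$, using symmetrization and comparison arguments. Our proof is a continuous version of the net argument. Its advantage over that argument is modest: no net has to be constructed or counted.

## III. CONVERGENCE RATE IN THE SOURCE CODING THEOREM

We next compare the best quantizer of dimension $k$ with $D(R)$. Under regularity assumptions the gap is known to be $O(\log k/k)$. See Pilc [16] and Zhang, Yang, and Wei [17] for finite alphabets, and Yang and Zhang [18] for abstract ones. These sharper results rest on fine estimates of the probabilities of distortion balls. The nonasymptotic bounds of [9] and [19] hold generally, but extracting a rate from them again calls for estimates of such probabilities or of the information density. For *variable-rate* codes, Li and El Gamal [20] obtain a logarithmic overhead from the mutual information alone, and [21] and [22] give recent refinements. Those results constrain the expected description length, whereas our constraint is on the number of codewords.

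Nothing in our argument is special to squared error. Let $\mathcal X$ and $\mathcal Y$ be measurable spaces, and let $\rho:\mathcal X\times\mathcal Y\to[0,M]$ be measurable. For blocks $x,y$ and a codebook $C$ of the same block length, put

$$\rho(x,y)=\sum_i\rho(x_i,y_i),\qquad \rho(x,C)=\min_{y\in C}\rho(x,y).$$

Let $X,X_1,X_2,\ldots$ be i.i.d. in $\mathcal X$, write $X^{(k)}=(X_1,\ldots,X_k)$, and define

$$D(R)=\inf_{Y:\,I(X;Y)\le R}E\rho(X,Y),\qquad D_k(R)=\inf_C\frac1kE\rho(X^{(k)},C).$$

The second infimum is over codebooks of $\lfloor2^{kR}\rfloor$ words in $\mathcal Y^k$.

The setting of [1] is that of a real source with $|X|\le a$ and squared error. It is covered by taking $\mathcal X=\mathcal Y=[-a,a]$ and $M=4a^2$, because clipping reproductions to $[-a,a]$ increases neither distortion nor mutual information.

We need the following form of Fano's inequality (see [23]).

**Lemma 2:** Let $U$ and $V$ be random elements, and let $A$ be a measurable set with $(P_U\times P_V)(A)\le q$, where $0<q<1$. Then

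$$\Pr\{(U,V)\in A\}\le\frac{I(U;V)+1}{\log(1/q)}.$$

**Theorem 2:** For every i.i.d. source, every $R>0$, and every $k\ge1$,

$$D_k(R)-D(R)\le M\left(\sqrt{\frac{2\ln(kR+2)}{k}}+\frac{\lceil2/R\rceil}{k}\right).\tag{6}$$

Consequently $D_k(R)-D(R)\le c\sqrt{\log k/k}$ for all $k\ge2$, where $c$ depends only on $M$ and $R$.

*Proof:* Put $N=\lfloor2^{kR}\rfloor$ and $\ell=k-\lceil2/R\rceil$, so that $\log(N+1)\ge\ell R+2$. If $\ell\le0$, the right side of (6) is at least $M$ and there is nothing to prove. Otherwise fix any pair $(X,Y)$ with $I(X;Y)\le R$. Let $(X^{(\ell)},Y^{(\ell)})$ consist of $\ell$ independent copies of it, so that $I(X^{(\ell)};Y^{(\ell)})\le\ell R$.

Draw words $V_0,\ldots,V_N$ from the distribution of $Y^{(\ell)}$, independently of each other and of $X^{(\ell)}$. The $N+1$ events "$V_j$ reproduces $X^{(\ell)}$ with strictly smaller distortion than every other word" are disjoint and equally likely. Each therefore has probability at most $1/(N+1)$. Hence there is a fixed value $C$ of $(V_1,\ldots,V_N)$ for which

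$$\Pr\{\rho(X^{(\ell)},V_0)<\rho(X^{(\ell)},C)\}\le\frac1{N+1}.\tag{7}$$

The distribution of $(X^{(\ell)},V_0)$ is the product of the marginals of $(X^{(\ell)},Y^{(\ell)})$. So if we set

$$g=\rho(X^{(\ell)},C)-\rho(X^{(\ell)},Y^{(\ell)}),$$

then (7) and Lemma 2 give

$$\Pr\{g>0\}\le\frac{\ell R+1}{\ell R+2}.\tag{8}$$

Changing one of the independent pairs $(X_i,Y_i)$ changes each of the two terms of $g$ by at most $M$. If $Eg>0$, then (8) and Lemma 1, applied to $-g$ with $b=2M$, yield

$$\frac1{\ell R+2}\le\Pr\{g\le0\}\le\exp\left(-\frac{(Eg)^2}{2\ell M^2}\right).$$

Thus, whatever the sign of $Eg$,

$$E\rho(X^{(\ell)},C)-\ell\,E\rho(X,Y)=Eg\le M\sqrt{2\ell\ln(\ell R+2)}.$$

Extend the words of $C$ arbitrarily to length $k$, which adds at most $M\lceil2/R\rceil$ to the distortion. Dividing by $k$, using $\ell\le k$, and taking the infimum over $Y$ proves (6). □

*Remarks:* (a) In [1] it is assumed that $D(R)>0$, and the constant depends on the slope $D'(R)$. Neither feature occurs in (6). The restriction $k\ge2$ in the last assertion is implicit in [1], since $\log1=0$.

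(b) Inequality (8) needs only two spare bits in the whole block. They are obtained by leaving $\lceil2/R\rceil$ letters uncoded, so the distortion-rate function is never evaluated at a second rate.

## IV. FIXED-RATE UNIVERSAL CODING

We return to real sources and squared error. A *coding scheme of rate $R$* is a sequence of encoders $f_n:\mathbb R^n\to\{0,1\}^{\lfloor nR\rfloor}$ and decoders $\phi_n:\{0,1\}^{\lfloor nR\rfloor}\to\mathbb R^n$. Its per-letter sample distortion is

$$L_n=\frac1n\|X^{(n)}-\phi_n(f_n(X^{(n)}))\|^2.$$

For a bounded stationary ergodic source, define $D_k(R)$ as in Section III. The distortion-rate function of such a source satisfies

$$D(R)=\lim_{k\to\infty}D_k(R).\tag{9}$$

This is its operational definition, which agrees with the information-theoretic one by the classical coding theorem [2, Ch. 9]. We use (9) only to identify a limit, and it plays no part in the rate estimates.

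**Definition 1:** A coding scheme of rate $R$ is *universal* for a family of sources if $EL_n\to D(R)$ for each member of the family.

**Theorem 3:** For every $R>0$ there is a scheme of rate $R$, universal for the bounded stationary ergodic real sources, with the following property. For each bounded i.i.d. source there is a constant $c$ such that

$$EL_n-D(R)\le c\sqrt{\frac{\log\log n}{\log n}}\qquad(n\ge3)\tag{10}$$

and

$$L_n-D(R)\le c\sqrt{\frac{\log\log n}{\log n}}+O\left(\frac{\log^2n}{\sqrt n}\right)\quad\text{a.s.}\tag{11}$$

The last term of (11) is $o((\log n/n)^{1/2-\epsilon})$ for every $\epsilon\in(0,1/2)$, which is the form stated in [1]. The scheme does not need to know a bound on the source.

As in [1], the construction rests on Ziv's idea [24] of describing a codebook and then using it repeatedly. In the manner of Neuhoff, Gray, and Davisson [25], we collect all the resulting reproductions in a single code. It then suffices to exhibit one good word of that code.

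*Proof of Theorem 3:* Put

$$k=\left\lfloor\frac{\log n}{2R}\right\rfloor,\quad N=\lfloor2^{kR}\rfloor\le\sqrt n,\quad h=Nk\log(2n^2+1),\quad m=\left\lfloor\frac{\lfloor nR\rfloor-h}{kR}\right\rfloor.$$

For all large $n$ we have $k,m\ge1$ and

$$0\le n-mk\le\frac{h+1}{R}+k=O(\sqrt n\log^2n).\tag{12}$$

For the finitely many other $n$, let the decoder output zero.

A *grid codebook* is a list of $N$ vectors in $\mathbb R^k$ whose coordinates are multiples of $1/n$ in $[-n,n]$. There are $2^h$ of them. Let $S_n$ consist of all $n$-vectors made of $m$ words from a single grid codebook, followed by $n-mk$ zeros. Then

$$|S_n|\le2^hN^m\le2^{\lfloor nR\rfloor}.$$

The encoder sends the index of an element of $S_n$ nearest to $X^{(n)}$, and the decoder outputs that element.

Consider a stationary source with $|X_1|\le a$, and let $n\ge a$ be large. Let $Z_1,\ldots,Z_m$ be the successive $k$-blocks of the source. Let $C^*$ be an optimal $N$-level codebook for $Z_1$, with coordinates in $[-a,a]$, so that $\Delta(C^*)=kD_k(R)$. Quantize each $Z_i$ with $C^*$, round the reproduction letters toward zero to multiples of $1/n$, and append $n-mk$ zeros. The result lies in $S_n$. Rounding adds at most $4a/n$ to the squared error of each letter, so by (12),

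$$L_n\le\frac1k\Delta_m(C^*)+\frac{4a}{n}+\frac{a^2(n-mk)}{n}=\frac1k\Delta_m(C^*)+O\left(\frac{\log^2n}{\sqrt n}\right).\tag{13}$$

The error term is deterministic. Taking expectations, and using $|S_n|\le 2^{nR}$ for the lower bound, we get

$$D_n(R)\le EL_n\le D_k(R)+O\left(\frac{\log^2n}{\sqrt n}\right).$$

Universality follows from (9). For an i.i.d. source, Theorem 2 gives

$$D_k(R)-D(R)=O\left(\sqrt{\log\log n/\log n}\right).$$

This proves (10), after $c$ is enlarged to cover the remaining values $n\ge3$.

In the i.i.d. case the blocks $Z_i$ are independent, and Lemma 1 with $b=4a^2/m$ gives

$$\Pr\left\{\frac1k\Delta_m(C^*)\ge D_k(R)+4a^2\sqrt{\frac{\ln n}{m}}\right\}\le n^{-2}.$$

Since $\sqrt{(\ln n)/m}=O(\log n/\sqrt n)$, the Borel–Cantelli lemma and (13) give (11). □

*Remark:* Faster rates are known when universality is required only over bounded i.i.d. sources [26].

## V. EMPIRICALLY DESIGNED QUANTIZERS OF GROWING DIMENSION

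Finally, suppose that $n$ scalar samples are available for training and that the dimension may be chosen freely. A larger dimension reduces the bound in Theorem 2 but increases the bound in Corollary 1. Both bounds are explicit, so they can be added directly.

**Theorem 4:** Let $X_1,X_2,\ldots$ be a bounded real i.i.d. source, let $R>0$, and let $\epsilon\in(0,1)$. For large $n$ put

$$k=\left\lfloor\frac{(1-\epsilon)\log n}{R}\right\rfloor,\qquad m=\lfloor n/k\rfloor,\qquad N=\lfloor2^{kR}\rfloor.$$

Let $C_m^*$ be an empirically optimal $N$-level codebook for the first $m$ successive $k$-blocks of the source. Then, in expectation and almost surely,

$$\frac1k\Delta(C_m^*)-D(R)=O\left(\sqrt{\frac{\log\log n}{\log n}}\right).$$

*Proof:* Write the left side as

$$\frac1k[\Delta(C_m^*)-\Delta(C^*)]+[D_k(R)-D(R)].\tag{14}$$

The second term has the required order by Theorem 2. If $|X_1|\le a$, then (5) applies with $B=ka^2$. Since $N\le n^{1-\epsilon}$,

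$$t_m/k=O\bigl(n^{-\epsilon/2}\log^{3/2}n\bigr),\qquad m^{-2}=O\bigl(n^{-2}\log^2n\bigr).$$

The probabilities $m^{-2}$ are thus summable over $n$. By (5) and the Borel–Cantelli lemma, the first term of (14) is $O(n^{-\epsilon/2}\log^{3/2}n)$ both in expectation and almost surely. □

## APPENDIX

For completeness we include the standard proofs of the two lemmas.

*Proof of Lemma 1:* Let $\xi$ have mean zero and take values in an interval of length $b$, and put $\psi(\lambda)=\ln Ee^{\lambda\xi}$. Then $\psi(0)=\psi'(0)=0$. Moreover $\psi''(\lambda)$ is the variance of a distribution on the same interval, so it is at most $b^2/4$. Hence $\psi(\lambda)\le\lambda^2b^2/8$.

Now write $g-Eg=\sum_i\xi_i$, where

$$\xi_i=E[g\mid W_1,\ldots,W_i]-E[g\mid W_1,\ldots,W_{i-1}].$$

Given $W_1,\ldots,W_{i-1}$, the variable $\xi_i$ has mean zero and, by independence, lies in an interval of length $b$. Successive conditioning gives $Ee^{\lambda(g-Eg)}\le e^{n\lambda^2b^2/8}$. Markov's inequality with $\lambda=4s/(nb^2)$ finishes the proof. □

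*Proof of Lemma 2:* We may assume $I(U;V)<\infty$. Then $r=dP_{UV}/d(P_U\times P_V)$ exists and $I(U;V)=E\log r(U,V)$. Let $w=1/q$ on $A$ and $w=1$ elsewhere, so that $\int w\,d(P_U\times P_V)\le2$. By Jensen's inequality,

$$\Pr\{(U,V)\in A\}\log\frac1q-I(U;V)=E\log\frac{w(U,V)}{r(U,V)}\le\log\int w\,d(P_U\times P_V)\le1.\qquad\square$$
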